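\documentclass[conference, letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsfonts,mathtools,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\allowdisplaybreaks

\begin{document}

\title{Conditional lower bounds for high-precision evaluation of extendibility bounds on\\ the $n$-shot classical capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extendible measurements give a hierarchy of semidefinite programming upper bounds on the number of bits that can be sent with $n$ uses of a quantum channel. Singh, Nuradha, and Wilde [arXiv:2412.18556] reduced level $k$ of this hierarchy to a program of size $(n+1)^{2^{O(k)}}$, and they suggested that the symmetry among the $k$ extensions could lower the cost to $\poly(n,k)$. Here we prove lower bounds for evaluating this program to $b$ bits, when the input is a $b$-bit description of a channel of certain fixed dimensions. Unless $\mathsf{EXP}=\mathsf{NEXP}$, this cannot be done in time $\poly(n,k,b)$, or even $\poly(n,2^k,b)$. Under an analogue of the exponential time hypothesis for $\mathsf{NE}$, it cannot be done in time $(n+b)^{2^{o(k)}}$, so that the doubly exponential dependence on $k$ is unavoidable. The same bounds hold for maximizing a tensor-power observable over $k$-extendible states. Our proofs use channels that vary with the instance, as well as exponentially high precision. They do not cover a single fixed channel or coarse approximations.
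\end{abstract}

\section{Introduction}

Permutation symmetry is one of the main reasons that bounds in quantum information theory can be computed. A semidefinite program (SDP) for $n$ uses of a channel has size exponential in $n$, but invariance under permutations of the uses often reduces it to polynomial size~\cite{FST22,BDSW24,BP26}. Level $k$ of an extendibility hierarchy~\cite{DPS04,BBFS21} likewise has size exponential in $k$, and invariance under permutations of the extensions reduces it to size polynomial in $k$~\cite{DPS04,CTV23}. When such a hierarchy is applied to many uses of a channel, both symmetries are present and can be used together~\cite{KZFB25}. One would then like the cost to be polynomial in both parameters.

Singh, Nuradha, and Wilde~\cite{SNW24} raised this possibility for classical communication. They introduced $k$-extendible measurements and used them to tighten the converse of Matthews and Wehner~\cite{MW14}. For $n$ uses of a channel from $A$ to $B$, they reduced level $k$ to an SDP with $O(2^k(n+1)^{|A|^2|B|^{2k}})$ variables, and they suggested that the symmetry of the extensions could bring the complexity down to $\poly(n,k)$~\cite[Sec.~IV-A]{SNW24}.

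In this paper, we show that such an improvement would collapse complexity classes. A symmetry reduction preserves the optimal value exactly, and it works for all channels of given dimensions. We therefore consider the problem of computing the value to $b$ bits, with the dimensions fixed and the channel given as input. We prove that an algorithm with running time $\poly(n,2^k,b)$ would imply $\mathsf{EXP}=\mathsf{NEXP}$. Under a stronger assumption, the exponent $2^{O(k)}$ from~\cite{SNW24} cannot be replaced by $2^{o(k)}$. Both statements apply to all deterministic algorithms, whether or not they use symmetry.

The known hardness results for separability~\cite{Gur03} and the Holevo information~\cite{BS07} store an instance in a matrix of growing dimension, which is not available here. We instead start from the tiling problem of Gottesman and Irani~\cite{GI09}, whose only input is the size of the system (see~\cite{Val79,BVGS15} for counting problems of this kind). Two obstacles arise. First, a tiling lives on a lattice, whereas our systems have no geometry at all. We overcome this with a finite automaton that accesses $k$ unordered memory cells, and we read the moments of its number of accepting computations from the perturbation series of an eigenvalue. Second, the SDP chooses its own measurement, so a computation cannot simply be written into it. We overcome this by embedding the computation in an extreme point of the set of operators with positive partial transpose (PPT), and by designing a channel that forces this extreme point.

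Section~\ref{sec:prelim} recalls the SDP and the tiling problem. Section~\ref{sec:powers} states the hardness result for $k$-extendible states and the construction of extreme PPT operators. Section~\ref{sec:application} combines them into our main result, Theorem~\ref{thm:main}. Detailed proofs are in the appendices.

\section{Notations and preliminaries}\label{sec:prelim}

We write $[k]\coloneqq\{1,\ldots,k\}$ and $B_1^k\coloneqq B_1\cdots B_k$. System $A$ has Hilbert space $\mathcal H_A$, dimension $|A|$, and operator space $\mathcal L(A)$. The operator norm is $\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_2$, and $T_B$ is the transpose on $B$. An operator $P_{AB}$ is PPT if $P\ge0$ and $T_B(P)\ge0$. A channel $\mathcal N_{A\to B}$ is specified by its Choi operator $\Gamma^{\mathcal N}_{AB}\ge0$, which satisfies $\Tr_B[\Gamma^{\mathcal N}_{AB}]=I_A$. A complex number is called rational if its real and imaginary parts are.

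We label an outcome of the extended measurement by the set $S\subseteq[k]$ of extensions that accept, and we put $\bar Q^i\coloneqq\sum_{S\ni i}Q^S$.

\begin{definition}[Level-$k$ SDP~{\cite[Theorem~1]{SNW24}}]
Let $\beta^\varepsilon_k(\mathcal N)$ be the infimum of $\lambda$ over states $\rho_A$ and operators $Q^S_{AB_1^k}\ge0$ such that
\begin{align}
\textstyle\sum_S Q^S&=\rho_A\otimes I_{B_1^k},\label{eq:sum}\\
\mathcal W^\pi(Q^S)&=Q^{\pi(S)},\label{eq:perm}\\
T_{B_1^i}(Q^S)&\ge0,\label{eq:ppt}\\
\Tr_A[\bar Q^1]&\le\lambda I_{B_1^k},\label{eq:lambda}\\
\Tr_A[Q^{S\setminus\{k\}}+Q^{S\cup\{k\}}]&\in\mathcal L(B_1^{k-1})\otimes I_{B_k},\label{eq:ns}\\
|B|^{1-k}\Tr[\bar Q^1\Gamma^{\mathcal N}_{AB_1}]&\ge1-\varepsilon,\label{eq:success}
\end{align}
for all $S\subseteq[k]$, all $i\in[k]$, and all permutations $\pi$ of $[k]$. Here $\mathcal W^\pi$ is the unitary channel that moves $B_i$ to $B_{\pi(i)}$.
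\end{definition}

The $n$-shot classical capacity of $\mathcal N$ at error $\varepsilon$ is at most $-\frac1n\log_2\beta_k^\varepsilon(\mathcal N^{\otimes n})$~\cite{SNW24}.

A tile system is a finite set of tiles, together with lists of allowed horizontal and vertical neighbors and a designated corner tile. The problem \textsc{Tiling} asks, on input $N$, whether the $N\times N$ grid has a valid tiling with the designated tile in all four corners. With $\ell$ denoting input length, let $\mathsf E\coloneqq\mathsf{DTIME}(2^{O(\ell)})$ and $\mathsf{NE}\coloneqq\mathsf{NTIME}(2^{O(\ell)})$.

\begin{proposition}[{\cite[Theorem~2.2 and Sec.~3]{GI09}}]\label{prop:GI}
There is a tile system such that every language in $\mathsf{NE}$ has a polynomial-time many-one reduction to \textsc{Tiling} that maps inputs of length $\ell$ to integers $N\le2^{O(\ell)}$.
\end{proposition}

The bound on $N$ is the one given at the start of~\cite[Sec.~3]{GI09}; for a language in $\mathsf{NE}$ the padding used there is linear. A single tile system suffices because the construction can be applied to the nondeterministic halting problem with a binary time bound, which is complete for $\mathsf{NE}$ under reductions of linear output length. We fix this tile system throughout. All implicit constants may depend on it, and on nothing else.

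\section{\texorpdfstring{$k$}{k}-Extendibility on tensor powers}\label{sec:powers}

We begin with a simpler optimization. For an operator $M$ on systems $A_0C$, define
\begin{equation}\label{eq:H}
H_{n,k}(M)\coloneqq\sum_{i=1}^k\bigotimes_{l=1}^n M_{A_{0,l}C_{l,i}}.
\end{equation}
It acts on $n$ copies of $A_0$ and an $n\times k$ array of copies of $C$. If $M\ge0$, then symmetrizing a top eigenvector shows that
\begin{equation}\label{eq:hk}
\max_{\rho\ k\text{-extendible}}\Tr[M^{\otimes n}\rho]=\frac1k\|H_{n,k}(M)\|,
\end{equation}
where $\rho$ is a state of $A_0^{\otimes n}C^{\otimes n}$ that has a permutation-invariant extension to $k$ copies of $C^{\otimes n}$.

\subsection{Encoding tilings in the largest eigenvalue}

Expanding a power of~\eqref{eq:H} gives a sum over words $w$ in the alphabet $[k]$. We think of $A_0$ as a finite control and of the copies of $C$ as memory cells, which are visited in the order given by $w$.

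\begin{definition}[Programs]
Each of $k$ cells is blank or holds a symbol from a finite alphabet. For each symbol $\sigma$ there are three instructions: $\mathsf w_\sigma$ turns a blank into $\sigma$, $\mathsf r_\sigma$ leaves $\sigma$ unchanged, and $\mathsf e_\sigma$ turns $\sigma$ into a blank. Each fails on any other content. A program is a string $\iota_1\cdots\iota_L$ of instructions. It \emph{runs on} $w\in[k]^L$ if, starting from blank cells and applying $\iota_s$ to cell $w_s$ for $s=1,\ldots,L$, no instruction fails and all cells end up blank. Given a set $\mathsf{Prog}$ of programs, $c(w)$ is the number of its members that run on $w$.
\end{definition}

\begin{proposition}\label{prop:programs}
There are a regular language $\mathsf{Prog}$ and an integer $q$ such that the following hold for $k=q+m$ and all $m\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Every program in $\mathsf{Prog}$ has length at least three, and all its writes precede all its erasures.
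\item If $w\in[k]^L$ and $c(w)>0$, then the letter $w_1$ occurs exactly at positions $1$, $2$, and $L$, and $w_s\ne w_{s+1}$ for $2\le s<L$.
\item We have $c(w)\le8^m$ for all $w$. For $N\le2^m$, the $N\times N$ grid has a valid tiling if and only if $c(w)=8^m$ for some word of length $L_N\coloneqq2k+1+N+(2m+1)N^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:programs}.
\end{proof}

The proof checks a large table at universally quantified addresses. This is a standard device in $\mathsf{NEXP}$-hardness proofs~\cite{PR79}, and a related one underlies the hardness of maximizing the weight of a word~\cite{Con93}. Property~(ii) is what connects the programs to an eigenvalue. It prevents words with $c>0$ from overlapping in more than one letter, so that the relevant part of the perturbation series obeys an exact renewal equation.

\begin{theorem}\label{thm:eigen}
There are systems $A_0$ and $C$, with $|C|$ a multiple of six, rational unit vectors $\phi_1,\ldots,\phi_r\in\mathcal H_{A_0}$, and real, rational, positive definite matrices $R_1,\ldots,R_r$ on $C$ of norm at most $1/4$, with the following property. Put $D\coloneqq(I_C+\kb00_C)/2$ and
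\begin{equation}\label{eq:Mt}
M(t)\coloneqq\kb00_{A_0}\otimes D+\sum_{u=1}^r t_u\kb{\phi_u}{\phi_u}\otimes R_u.
\end{equation}
For every fixed $\gamma_0\in(0,1]$, \textsc{Tiling} can be decided on input $N\ge2$ in time $\poly(N)$, using approximations of $\|H_{n,k}(M(t))\|$ to within $2^{-\poly(N)}$. All queries have $k=\lceil\log_2N\rceil+q$ and $n\le8N^3$, with rational $t_u\ge0$ and $\sum_ut_u\le\gamma_0/(nk)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:eigen}.
\end{proof}

\subsection{Embedding in an extreme PPT operator}

The operator $M(t)$ is a sum of product operators, so it is not extreme among PPT operators and no linear objective singles it out. We therefore obtain the whole family from one extreme operator, by acting on the first system alone.

\begin{proposition}\label{prop:extreme}
Let $|C|$ be a multiple of six, let $R'_1,\ldots,R'_p$ be real, rational, positive definite matrices on $C$, and let $|A|=p|C|$. There are an operator $J_0$ on $AC$ with real algebraic entries and disjoint sets $\mathcal A_1,\ldots,\mathcal A_p$, each consisting of $|C|/3$ basis labels of $A$, such that:
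\begin{enumerate}[label=(\roman*)]
\item $J_0$ is PPT and is not a product operator.
\item Let $\Pi$ and $\Pi'$ project onto the kernels of $J_0$ and $T_C(J_0)$. If $\Pi O=O\Pi=0$ and $\Pi'T_C(O)=T_C(O)\Pi'=0$, then $O$ is a scalar multiple of $J_0$.
\item For all $f_1,\ldots,f_p\in\mathcal H_A$, the operator $F\coloneqq\sum_u\sum_{a\in\mathcal A_u}\kb{f_u}{a}$ satisfies
\begin{equation}
FJ_0F^\dagger=\sum_{u=1}^p\kb{f_u}{f_u}\otimes R'_u.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:extreme}.
\end{proof}

Property~(ii) is the extremality criterion of~\cite{LMO07}. The operator $J_0$ is modeled on grid states~\cite{LGS18}, with the basis of one party replaced by an overcomplete family of vectors. Local extensions of PPT grid states were studied in~\cite{KG25} with the different goal of raising the Schmidt number.

\section{Application to \texorpdfstring{$n$}{n}-shot classical capacity}\label{sec:application}

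We now state the computational problem and our main result.

\begin{definition}[Evaluation problem]\label{def:problem}
Fix $|A|$ and $|B|$. The input consists of positive integers $n$, $k$, and $b$, a rational Choi operator $\Gamma^{\mathcal N}_{AB}$, and a rational $\varepsilon\in(0,1)$, the last two described by at most $b$ bits. The output is a number within $2^{-b}$ of $\beta_k^\varepsilon(\mathcal N^{\otimes n})$.
\end{definition}

Since $\beta_k^\varepsilon\le1$, approximating its logarithm to $b$ bits is at least as hard.

\begin{theorem}\label{thm:main}
There are fixed dimensions $|A|$ and $|B|$ for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item If the evaluation problem has a deterministic algorithm running in time $\poly(n,2^k,b)$, then $\mathsf E=\mathsf{NE}$, and hence $\mathsf{EXP}=\mathsf{NEXP}$.
\item If it has a deterministic algorithm running in time $(n+b)^{2^{o(k)}}$, then $\mathsf{NE}\subseteq\mathsf{DTIME}(2^{2^{o(\ell)}})$.
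\end{enumerate}
Both statements also hold for the problem of computing~\eqref{eq:hk} to within $2^{-b}$, given a $b$-bit rational operator $M\ge0$ on the fixed systems $A_0C$ of Theorem~\ref{thm:eigen}.
\end{theorem}

Exhaustive search decides languages in $\mathsf{NE}$ in time $2^{2^{O(\ell)}}$. Assuming that the inclusion in~(ii) fails is thus an analogue of the exponential time hypothesis. The remaining step in the proof is the following reduction.

\begin{proposition}\label{prop:forcing}
There are fixed dimensions $|A|$ and $|B|$ and a constant $\gamma_0\in(0,1]$ with the following property. Let $t$ be a $b$-bit rational vector with $t_u\ge0$ and $\sum_ut_u\le\gamma_0/(nk)$. Then $\|H_{n,k}(M(t))\|$ can be computed to within $2^{-b}$ in time $\poly(n,k,b)$, using queries to the evaluation problem with the same $n$ and $k$ and with $\poly(n,k,b)$ bits.
\end{proposition}

The proof is in Appendix~\ref{app:forcing}; we describe the idea here. We perturb the completely depolarizing channel by a penalty that is nonnegative on PPT operators and vanishes only on multiples of an extreme operator $J$, which approximately contains $M(t)$ as a block. For a suitable $\varepsilon$, the objective value $\lambda$ can be reached only with almost no penalty. Extremality then forces $Q^{\{i\}}\approx\lambda J^{\otimes n}$, and it forces $Q^S\approx0$ for $|S|\ge2$. Constraint~\eqref{eq:sum} becomes, approximately, $\lambda H_{n,k}(J)\le\rho\otimes I$. A random unitary on the input, whose label is included in the output, lets us replace $\rho$ by the maximally mixed state. The largest $\lambda$ that can be reached in this way therefore reveals $\|H_{n,k}(J)\|$.

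\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:eigen} and Proposition~\ref{prop:forcing}, \textsc{Tiling} reduces in time $\poly(N)$ to instances of either problem with $k=\log_2N+O(1)$ and $n,b\le\poly(N)$. The algorithm in~(i) would decide \textsc{Tiling} in time $\poly(N)$, and the one in~(ii) in time $2^{N^{o(1)}}$. Proposition~\ref{prop:GI} gives the stated inclusions, and $\mathsf E=\mathsf{NE}$ implies $\mathsf{EXP}=\mathsf{NEXP}$ by padding.
\end{proof}

\begin{remark}\label{rem:variants}
The derivation in~\cite[Appendix~C]{SNW24} uses~\eqref{eq:ns} without the trace over $A$. This stronger constraint also implies the marginal condition in their definition of a $k$-extendible measurement. The feasible point that we construct satisfies the stronger constraint, and our converse argument does not use~\eqref{eq:ns} at all. Theorem~\ref{thm:main} therefore holds for both programs and for every program between them.
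\end{remark}

\begin{remark}
Counting orbits shows that the operators invariant under both permutation groups form a space of dimension at least $|B|^{2nk}/(n!\,k!)$. This only rules out writing the SDP in a basis of that space. It leaves open whether the optimum can be found in some other way, which is the question that Theorem~\ref{thm:main} addresses.
\end{remark}

\section{Conclusion and future works}

Unless $\mathsf{EXP}=\mathsf{NEXP}$, the two permutation symmetries of the $n$-shot extendibility bound do not combine into a high-precision algorithm that is polynomial in $n$ and $k$ for all channels of fixed dimensions. If $\mathsf{NE}\not\subseteq\mathsf{DTIME}(2^{2^{o(\ell)}})$, then even the exponent $2^{O(k)}$ obtained in~\cite{SNW24} from the first symmetry alone cannot be lowered to $2^{o(k)}$.

Our channels have large constant dimensions, depend on the instance, and are exponentially close to the completely depolarizing channel. We have not shown that any single channel is hard, and a $\poly(n,k)$ algorithm with inverse-polynomial precision remains possible. It would be interesting to settle these two questions, to treat qubit channels, and to extend the method to the hierarchy for approximate quantum error correction~\cite{BBFS21,KZFB25}.

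\onecolumn
\appendix
\counterwithin*{equation}{subsection}
\renewcommand\theequation{\thesubsection\arabic{equation}}

\subsection{Proof of Proposition~\ref{prop:programs}}\label{app:programs}

In this section, we construct the language $\mathsf{Prog}$. The alphabet has $q$ \emph{control symbols} $\sigma_1,\ldots,\sigma_q$: a start symbol $\sigma_1$, a separator $\#$, the bits $0$ and $1$, and a plain and a starred version of each tile. It also has eight \emph{colors} $\chi=(\chi^1,\chi^2,\chi^3)\in\{0,1\}^3$. A color is \emph{marked} if $\chi^3=1$.

An \emph{entry} is a plain or starred tile followed by one or more pairs, each consisting of a color and then a bit. A \emph{row} is a nonempty string of entries followed by $\#$, and a \emph{text} is a nonempty string of rows. An entry is \emph{red} if the bit equals $\chi^1$ in each of its pairs, and \emph{blue} if the bit equals $\chi^2$ in each of its pairs. It may be both.

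The language $\mathsf{Prog}$ consists of the programs
\begin{equation}\label{eq:program}
\mathsf w_{\sigma_1}\mathsf r_{\sigma_1}\;\;\mathsf w_{\sigma_2}\cdots\mathsf w_{\sigma_q}\;\;\mathsf w_{\chi_1}\cdots\mathsf w_{\chi_a}\;\;\mathsf r_{v_1}\cdots\mathsf r_{v_p}\;\;\mathsf e_{\chi'_1}\cdots\mathsf e_{\chi'_{a'}}\;\;\mathsf e_{\sigma_q}\cdots\mathsf e_{\sigma_1},
\end{equation}
where $a,a'\ge1$, the $\chi_j$ and $\chi'_j$ are colors, $v_1\cdots v_p$ is a text, and the following conditions hold.
\begin{enumerate}[label=\textbf{C.\arabic*},ref=C.\arabic*]
\item\label{c1} If exactly one of $\chi_1,\ldots,\chi_a$ is marked, then each entry has exactly one pair with a marked color.
\item\label{c2} No row has two red entries.
\item\label{c3} Each of the statements ``the first entry is red'' and ``some red entry is directly followed by a blue entry'' holds in all rows or in none.
\item\label{c4} Neighboring entries of a row obey the horizontal constraints. Red entries of consecutive rows obey the vertical constraints. The first and last entries of the first and last rows carry the corner tile.
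\item\label{c5} Each row has exactly one starred entry. In the first row it is the first entry. It is the last entry of its row if and only if that row is the last one. If a starred red entry is directly followed in its row by a blue entry, then the starred entry of the next row is blue.
\end{enumerate}
The format~\eqref{eq:program} and these conditions can be checked from left to right while storing a bounded number of flags and tiles. Hence $\mathsf{Prog}$ is regular. Property~(i) is immediate.

Suppose that a program in $\mathsf{Prog}$ runs on $w\in[k]^L$. Cell $w_1$ is the only one that ever holds $\sigma_1$, and it does so until the last step. It is therefore visited exactly at steps $1$, $2$, and $L$. For $2\le s<L$, the content left by instruction $s$ of~\eqref{eq:program} differs from the content required by instruction $s+1$, because neighboring symbols of a text are different. Thus $w_s\ne w_{s+1}$, which proves~(ii).

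Every visited cell is written once and erased once. Hence $w$ has exactly $q+a=q+a'$ distinct letters, and $a\le m$. The program is then determined by $w$ and $(\chi_1,\ldots,\chi_a)$, so that $c(w)\le8^a\le8^m$. Changing these colors, along with the corresponding reads and erasures, gives another program of the form~\eqref{eq:program} that runs on $w$ and has the same tiles, stars, and bits. Consequently, $c(w)=8^m$ if and only if $a=m$ and \ref{c1}--\ref{c5} hold for every coloring of the $m$ colored cells.

Assume that this is the case. Applying \ref{c1} to colorings with a single marked cell shows that each entry visits each colored cell exactly once. Its bits therefore define an \emph{address} in $\{0,1\}^m$, with one coordinate for each colored cell. An entry is red exactly when its address is the vector of first color components, and blue exactly when its address is the vector of second components. These two vectors are arbitrary.

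By \ref{c2}, the addresses within a row are distinct. By \ref{c3}, all rows have the same first address and the same successor relation, so they list the same addresses in the same order. Let $N'$ be their common length. By \ref{c5}, the star of row $j$ is in column $j$, and there are exactly $N'$ rows. By \ref{c4}, the text is a valid tiling of the $N'\times N'$ grid. The program has $k$ writes, $k$ erasures, and $1+N'(N'(2m+1)+1)$ reads, so its length is $L_{N'}$. Since $L_{N'}$ is strictly increasing in $N'$, a word of length $L_N$ must have $N'=N$.

Conversely, take a valid tiling with $N\le2^m$. Give the columns distinct addresses, star the diagonal, assign a cell to each control symbol, and let $w$ spell out the resulting text in the format~\eqref{eq:program}. Then \ref{c1}--\ref{c5} hold for every coloring, and so $c(w)=8^m$. This proves~(iii). \qed

\subsection{Proof of Theorem~\ref{thm:eigen}}\label{app:eigen}

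Let $m\coloneqq\lceil\log_2N\rceil$ and $k\coloneqq q+m$. We show how to recover the integers
\begin{equation}
\mu_{j,L}\coloneqq\sum_{w\in[k]^L}c(w)^j
\end{equation}
from largest eigenvalues.

\subsubsection{Programs as operators}
Let $\mathcal H_C$ have a basis vector $|0\rangle$ for the blank, two basis vectors $|\sigma,1\rangle$ and $|\sigma,2\rangle$ for each symbol, and enough unused basis vectors to make $|C|$ a multiple of six. Put $|\sigma^\pm\rangle\coloneqq(|\sigma,1\rangle\pm\mathrm i|\sigma,2\rangle)/\sqrt2$, and represent the instructions by
\begin{equation}\label{eq:instr}
\hat{\mathsf w}_\sigma\coloneqq\kb{\sigma^+}{0}+\kb{0}{\sigma^-},\qquad
\hat{\mathsf r}_\sigma\coloneqq\kb{\sigma^+}{\sigma^+}+\kb{\sigma^-}{\sigma^-},\qquad
\hat{\mathsf e}_\sigma\coloneqq\kb{0}{\sigma^+}+\kb{\sigma^-}{0}.
\end{equation}
In each case the first term implements the instruction and the second is its transpose, so all these matrices are symmetric. A vector $|\sigma^-\rangle$ is created only by an erasure and removed only by a write. By Proposition~\ref{prop:programs}(i), the second terms do not contribute to the amplitude from blank cells to blank cells for any program in $\mathsf{Prog}$.

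Take a deterministic finite automaton for $\mathsf{Prog}$, with initial state $a_0$ and transitions $a\mapsto a\cdot\iota$. Let $\mathcal H_{A_0}$ have a basis vector for each state $a$ and one further basis vector $|0\rangle$. Define
\begin{equation}
X\coloneqq\sum_\iota\kb{a_0\cdot\iota}{0}\otimes\hat\iota,\qquad
Y\coloneqq\sum_{a,\iota}\kb{a\cdot\iota}{a}\otimes\hat\iota+\sum_{a,\iota:\ a\cdot\iota\text{ accepts}}\kb{0}{a}\otimes\hat\iota.
\end{equation}
Let $X_i$ and $Y_i$ denote their actions on $A_0C_i$, and let $|\omega\rangle\coloneqq|0\rangle_{A_0}|0\rangle^{\otimes k}$. Expanding over instructions gives, for $L\ge2$,
\begin{equation}\label{eq:amplitude}
\langle\omega|Y_{w_L}\cdots Y_{w_2}X_{w_1}|\omega\rangle=c(w).
\end{equation}

Both $X$ and $Y$ lie in the tensor product of $\mathcal L(A_0)$ with the space of complex symmetric matrices on $C$. The first factor is spanned over $\mathbb C$ by projectors onto rational unit vectors. The second is spanned by real, rational, positive definite matrices of norm at most $1/4$. We choose $\phi_u$ and $R_u$ so that the operators $\kb{\phi_u}{\phi_u}\otimes R_u$ form a basis of the tensor product. With $M_0\coloneqq M(0)$, there are then fixed algebraic vectors $\xi,\upsilon\in\mathbb C^r$ such that
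\begin{equation}\label{eq:subst}
M(x\xi+y\upsilon)=M_0+xX+yY\qquad\forall x,y\in\mathbb C.
\end{equation}

\subsubsection{The perturbed eigenvalue}
The operator $H_{n,k}(M_0)$ is diagonal. It has the simple eigenvalue $k$, with eigenvector $|\Omega\rangle\coloneqq|\omega\rangle^{\otimes n}$, and its other eigenvalues lie in $[0,k-\frac12]$. Let $M_1,\ldots,M_n$ be operators, not necessarily Hermitian, with $\|M_l-M_0\|\le\varrho\coloneqq1/(20nk)$. Let $H$ be given by~\eqref{eq:H} with $M_l$ in the $l$th tensor factor. Then
\begin{equation}
\|H-H_{n,k}(M_0)\|\le k\left((1+\varrho)^n-1\right)\le2nk\varrho=\tfrac1{10}.
\end{equation}
Hence $H$ has a simple eigenvalue $E$ with $|E-k|\le\frac1{10}$, which is holomorphic in $M_1,\ldots,M_n$, as is its spectral projection. The rest of the spectrum lies inside the circle of radius $k-\frac14$ about the origin, and the resolvent is uniformly bounded on this circle. Put
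\begin{equation}
\zeta\coloneqq k/E,\qquad a_s\coloneqq\langle\Omega|(H/k)^s|\Omega\rangle.
\end{equation}
It follows that $|\zeta|\le2$ and that $\zeta^sa_s$ converges uniformly, as $s\to\infty$, to a holomorphic function $\kappa$ that equals one at $M_1=\cdots=M_n=M_0$. In particular, every Taylor coefficient converges, and $\zeta=\lim_sa_s/a_{s+1}$ near that point.

\subsubsection{The renewal equation}
Set $M_l=M_0+x_lX+yY$. For an integer $d$, we work with Taylor series in the finite-dimensional ring $\mathbb C[x_1,\ldots,x_n,y]/(x_1^2,\ldots,x_n^2,y^{d+1})$. The elementary symmetric polynomials $e_j$ in $x_1,\ldots,x_n$ satisfy $e_ie_j=\binom{i+j}{i}e_{i+j}$ in this ring.

Expanding $H^s$ expresses $a_s$ as the average, over uniformly random $w\in[k]^s$, of a product of $n$ amplitudes. Consider the $l$th amplitude. The operator $Y$ annihilates $|0\rangle_{A_0}$, while $M_0$ annihilates every other control state and fixes $\omega$ on both sides. So the term without $X$ equals one. A nonzero term with one $X$ consists of factors $M_0$, then $X$, then one or more factors $Y$, and then factors $M_0$. By~\eqref{eq:amplitude},
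\begin{equation}\label{eq:gas}
a_s=\mathbb E_w\prod_{l=1}^n\Big(1+x_l\sum_Iy^{|I|-1}c(w_I)\Big)=\mathbb E_w\prod_I\Big(1+\sum_{j=1}^ne_j\,y^{j(|I|-1)}c(w_I)^j\Big),
\end{equation}
where $I$ ranges over intervals in $[s]$ of length at least two and $w_I$ is the corresponding subword. The second equality uses $x_l^2=0$.

Suppose that two distinct intervals $[i,j]$ and $[i',j']$, with $i\le i'$, both have $c>0$. We claim that $i'\ge j$. If $i=i'$, then Proposition~\ref{prop:programs}(ii) says that both intervals end at the third occurrence of $w_i$ counted from position $i$, so they coincide. If $i<i'<j$, then it gives $w_{i'}=w_{i'+1}$ for the second interval and $w_{i'}\ne w_{i'+1}$ for the first. This proves the claim.

In the expansion of~\eqref{eq:gas}, we may therefore keep only those families of intervals in which each interval begins at or after the end of the previous one. The function $c$ is invariant under permutations of $[k]$. Hence the expectation of $c(w_I)^j$, conditioned on all letters up to and including the first position of $I$, is $k^{-|I|}\mu_{j,|I|}$. Applying this to the last interval and proceeding backward shows that the expectation factorizes over the family. An interval of length $L$ contributes
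\begin{equation}
g_L\coloneqq k^{-L}\sum_{j=1}^n\mu_{j,L}\,y^{j(L-1)}e_j,
\end{equation}
which vanishes in our ring for $L>d+1$. Distinguishing whether an interval ends at $s$ gives $a_s=a_{s-1}+\sum_{L=2}^{d+1}g_La_{s-L+1}$ for $s>d+1$. We multiply by $\zeta^s$, let $s\to\infty$, and cancel the invertible element $\kappa$ to obtain
\begin{equation}\label{eq:renewal}
1=\zeta+\sum_{L=2}^{d+1}g_L\,\zeta^{L-1}.
\end{equation}

By symmetry, $\zeta=1+\sum_{j=1}^nz_j(y)e_j$ for polynomials $z_j$ of degree at most $d$. We draw two conclusions from~\eqref{eq:renewal}.

First, each $g_L$ lies in the nilpotent ideal generated by the $x_l$, so $\zeta$ is obtained by iterating~\eqref{eq:renewal} finitely many times. Since $L\le2j(L-1)$, each $g_L$ is an integer polynomial in the $x_l$ and $y/k^2$. Thus all coefficients of the $z_j$ are integer multiples of $k^{-2d}$.

Second, the coefficient of $e_j$ in~\eqref{eq:renewal} expresses
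\begin{equation}
z_j(y)+\sum_Lk^{-L}\mu_{j,L}\,y^{j(L-1)}
\end{equation}
in terms of the $z_i$ and $\mu_{i,L}$ with $i<j$ and $i(L-1)\le d$. By induction on $j$, the polynomials $z_1,\ldots,z_n$ determine every $\mu_{j,L}$ with $j\le n$ and $j(L-1)\le d$. The computation takes place in the span of the elements $e_jy^i$, which has dimension $(n+1)(d+1)$. Its numbers have polynomial length, by Cauchy's estimates for $\zeta$ and the bound $\mu_{j,L}\le k^L8^{mj}$. It therefore takes time $\poly(n,k,d)$.

\subsubsection{Taylor coefficients from positive operators}
For $1\le i\le n$, let $f_i(t)$ be the value of $\zeta$ for $H_{i,k}(M(t))$, and let $f_0\coloneqq1$. These functions are holomorphic and bounded by two for $|t_u|\le\varrho/r$. If $t$ is real and nonnegative in this range, then $M(t)\ge M_0\ge0$, and so
\begin{equation}
f_i(t)=k/\|H_{i,k}(M(t))\|,\qquad\|H_{i,k}(M(t))\|\ge k.
\end{equation}

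If $x_l=0$, then the $l$th amplitude equals one for every word, without any truncation. Deleting the $l$th copy therefore changes neither $a_s$ nor $\zeta$. Inclusion--exclusion over the variables $x_1,\ldots,x_j$, together with~\eqref{eq:subst}, now gives
\begin{equation}\label{eq:incl}
z_j(y)=\sum_{i=0}^j(-1)^{j-i}\binom ji[x^j]\,f_i(x\xi+y\upsilon)\pmod{y^{d+1}},
\end{equation}
where $[x^j]$ extracts a coefficient. Indeed, $x_1\cdots x_j$ is the only monomial of degree $j$ that involves all $j$ variables. So each coefficient of $z_j$ is a linear combination of Taylor coefficients of the $f_i$ of order at most $d'\coloneqq n+d$. Since $r$ is constant, there are polynomially many of these. Their multipliers are efficiently computable and have modulus at most $2^{O(d')}$.

Let $\alpha$ be a multi-index with $|\alpha|\le d'$, and let $\Delta^\alpha_\delta$ be the corresponding forward difference with step $\delta\le\varrho/(2rd')$. The quantity $\Delta_\delta^\alpha f_i(0)/(\delta^{|\alpha|}\alpha!)$ is an average of $\partial^\alpha f_i/\alpha!$ over points of $[0,d'\delta]^r$. By Cauchy's estimates, it differs from $\partial^\alpha f_i(0)/\alpha!$ by at most
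\begin{equation}
2r\,d'(d'+1)\,\delta\,(2r/\varrho)^{d'+1}.
\end{equation}
It uses only values of $f_i$ on the grid $\{0,\delta,\ldots,d'\delta\}^r$, and it amplifies errors in these values by at most $(2/\delta)^{d'}$. We first choose $\delta=2^{-\poly(n,k,d)}$, small enough also that $rd'\delta\le\gamma_0/(nk)$. We then query the eigenvalues with precision $2^{-\poly(n,k,d)}$. This gives every coefficient of every $z_j$ to within $k^{-2d}/3$, and rounding gives it exactly.

\subsubsection{Deciding the tiling problem}
Take $n=8^m\le8N^3$ and $d=n(L_N-1)$. The preceding steps yield $\mu_{j,L_N}$ for all $j\in[n]$ in time $\poly(N)$. Let $\nu_v$ be the number of words of length $L_N$ with $c(w)=v$. Then $\mu_{j,L_N}=\sum_{v=1}^n\nu_vv^j$, which is an invertible Vandermonde system. We solve it and accept if $\nu_n>0$. This is correct by Proposition~\ref{prop:programs}(iii). \qed

\subsection{Proof of Proposition~\ref{prop:extreme}}\label{app:extreme}

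\subsubsection{Construction}
Label the basis of $A$ by the integers modulo $|A|$, and split the multiples of three into sets $\mathcal A_1,\ldots,\mathcal A_p$ of size $|C|/3$. The triples $\{a-1,a,a+1\}$ with $a\in\mathcal A_u$ contain $|C|$ labels in total. Assign to these labels $j$ the columns $\psi_j$ of $(R'_u)^{1/2}O_u$, where $O_u$ is real and orthogonal. Then
\begin{equation}\label{eq:triples}
\sum_{a\in\mathcal A_u}\ \sum_{j=a-1}^{a+1}\psi_j\psi_j^T=R'_u.
\end{equation}
We choose the $O_u$ so that any six of the $\psi_j$ are linearly independent. This holds almost surely for independent Haar-random $O_u$: the chosen columns for each $u$ span the image of a uniformly random subspace under an invertible map, and the dimensions sum to $6\le|C|$. The condition is open and rational orthogonal matrices are dense, so we may take the $O_u$ rational.

Call $(a,j)$ a \emph{site}, in row $a$ and column $j$, if $j-a\in\{-1,0,1\}$. The vectors $v_{(a,j)}\coloneqq|a\rangle\otimes\psi_j$ indexed by sites are linearly independent. \emph{Square} $a$ consists of the four sites in $\{a,a+1\}^2$. Its two diagonals are the main diagonal $\{(a,a),(a+1,a+1)\}$ and the antidiagonal $\{(a,a+1),(a+1,a)\}$. Let $\mathcal M$ consist of the main diagonals of odd squares and the antidiagonals of even squares, and let $\mathcal M'$ consist of the remaining diagonals. Since $|A|$ is even, each of $\mathcal M$ and $\mathcal M'$ is a family of disjoint pairs. Define
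\begin{equation}\label{eq:J0}
J_0\coloneqq\sum_sv_sv_s^T+\sum_{\{s,s'\}\in\mathcal M}\left(v_sv_{s'}^T+v_{s'}v_s^T\right).
\end{equation}
This is the sum of $(v_s+v_{s'})(v_s+v_{s'})^T$ over pairs in $\mathcal M$ and of $v_sv_s^T$ over unpaired sites, so $J_0\ge0$. Partial transposition exchanges the two diagonals of each square. Hence $T_C(J_0)$ is given by~\eqref{eq:J0} with $\mathcal M'$ in place of $\mathcal M$, and it is also positive semidefinite.

The block $\langle a|J_0|a\rangle$ equals $\sum_{j=a-1}^{a+1}\psi_j\psi_j^T$, and off-diagonal blocks join only adjacent rows. Together with~\eqref{eq:triples}, this proves~(iii). The blocks for $a=0$ and $a=3$ are nonzero and have different ranges, so $J_0$ is not a product. This proves~(i).

\subsubsection{Extremality}
Let $O$ satisfy the hypotheses of~(ii). Then
\begin{equation}
O=\sum_{s,s'}x(s,s')\,v_sv_{s'}^T,\qquad T_C(O)=\sum_{s,s'}x'(s,s')\,v_sv_{s'}^T,
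\end{equation}
where $x$ is unchanged when either argument is replaced by its partner in $\mathcal M$, and $x'$ has the same property for $\mathcal M'$. Extend both functions by zero to non-sites. The block $\langle a|T_C(O)|a'\rangle$ involves at most six of the $\psi_j$, so we may compare coefficients to find
\begin{equation}\label{eq:swap}
x\big((a,j),(a',j')\big)=x'\big((a,j'),(a',j)\big).
\end{equation}
Call a pair of sites $(a,j),(a',j')$ \emph{blocked} if $(a,j')$ or $(a',j)$ is not a site. By~\eqref{eq:swap}, both $x$ and $x'$ vanish on blocked pairs. A pair of distinct sites that is not blocked either shares a row or column, or is a diagonal of a square.

Suppose that the pair shares a row or column. By~\eqref{eq:swap}, its $x$-value is an $x'$-value of the same pair, possibly reversed. To show that it vanishes, it suffices to reach a blocked pair by one replacement from either $\mathcal M$ or $\mathcal M'$. If one site is $(a,a)$ and the other is $(a,a\pm1)$ or $(a\pm1,a)$, replace $(a,a)$ by $(a\mp1,a\mp1)$. Otherwise the pair is $\{(a,a-1),(a,a+1)\}$ or $\{(a-1,a),(a+1,a)\}$, and we exchange $(a,a+1)$ with $(a+1,a)$. In every case the new pair is blocked.

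Next, suppose that the pair belongs to $\mathcal M'$. If it is the main diagonal of an even square $a$, replacing $(a+1,a+1)$ by its $\mathcal M$-partner $(a+2,a+2)$ gives a blocked pair. If it is the antidiagonal of an odd square, its $x$-value is an $x'$-value of the main diagonal of that square, and the same replacement is available in $\mathcal M'$. So $x$ vanishes on $\mathcal M'$.

It remains to consider $x(s,s)$ and the pairs in $\mathcal M$. For $\{s,s'\}\in\mathcal M$, the values $x(s,s)$, $x(s,s')$, $x(s',s)$, and $x(s',s')$ agree. By~\eqref{eq:swap}, they equal an $x'$-value of the other diagonal of the square. That diagonal is in $\mathcal M'$, so they also equal $x'(s'',s'')=x(s'',s'')$ for both of its sites $s''$. Consecutive squares share a site, so all these values are one constant. Hence $O$ is a multiple of $J_0$. \qed

\subsection{Proof of Proposition~\ref{prop:forcing}}\label{app:forcing}

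Write $|t|\coloneqq\sum_ut_u\le1$. All fixed operators below have algebraic entries, and all other data are obtained from them by arithmetic and square roots in fixed dimension. They can therefore be computed to any number of bits in polynomial time.

\subsubsection{Normalization and random unitaries}
Add a basis vector $|\perp\rangle$ to $A_0$, and define
\begin{equation}
\widehat M\coloneqq\tfrac34M(t)+\kb\perp\perp\otimes\Big((1-|t|)\big(I-\tfrac34D\big)+\sum_ut_u\big(I-\tfrac34D-\tfrac34R_u\big)\Big).
\end{equation}
The $2r+2$ matrices $D$, $R_u$, $I-\frac34D$, and $I-\frac34D-\frac34R_u$ are real, rational, positive definite, and independent of $t$. Apply Proposition~\ref{prop:extreme} to them; this fixes $A$ and $J_0$. Identify the basis vectors of $A_0$ and $|\perp\rangle$ with labels outside $\bigcup_u\mathcal A_u$. There are enough such labels because $r\ge|A_0|^2$. We obtain an operator $F$, depending on $t$, such that
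\begin{equation}
FJ_0F^\dagger=\widehat M,\qquad F^2=0,\qquad\|F\|=O(1).
\end{equation}
Moreover, $\Tr_A[\widehat M]=I_C$, $T_C(\widehat M)=\widehat M$, and $\|\widehat M\|\le1$.

Let $\{P_g\}_{g\in\mathcal G}$ be the $|A|^2$ Heisenberg--Weyl operators. Fix a unitary $V$ with algebraic entries such that $V|0\rangle$ is not an eigenvector of any nonidentity $P_g$, and put $U_g\coloneqq V^\dagger P_gV$. Averaging the conjugations by $U_g$, or by $U_g^\dagger$, gives the completely depolarizing channel. There is also a rational constant $\gamma\in(0,1)$ with $|\langle0|U_g^\dagger U_{g'}|0\rangle|\le\gamma$ for $g\ne g'$. We set $\gamma_0\coloneqq(1-\gamma)/6$ and assume from now on that $|t|\le\gamma_0/(nk)$.

For an array $\mathbf g\in\mathcal G^{n\times k}$, let
\begin{equation}
H_{\mathbf g}\coloneqq\sum_{i=1}^k\bigotimes_{l=1}^n\big(U_{g_{l,i}}\widehat MU_{g_{l,i}}^\dagger\big)_{A_lC_{l,i}}.
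\end{equation}
We claim that
\begin{equation}\label{eq:frames}
\max_{\mathbf g}\|H_{\mathbf g}\|=\|H_{n,k}(\widehat M)\|=h\coloneqq(3/4)^n\|H_{n,k}(M(t))\|.
\end{equation}
To prove this, rescale $\widehat M$ by $4/3$, so that $h$ becomes $\|H_{n,k}(M(t))\|\ge k$. At $t=0$, the rescaled operator is diagonal with entries in $[0,1]$, and its entries are at most $5/6$ outside the control state $|0\rangle$. Its $n$th tensor power is thus at most $\frac56I+\frac16\kb00^{\otimes n}\otimes I$. Passing from $0$ to $t$ changes each rescaled $H_{\mathbf g}$ by at most $k((1+|t|/4)^n-1)\le nk|t|\le\gamma_0$ in norm.

If two columns of $\mathbf g$ differ, the two corresponding terms have a sum of norm at most $\frac{10}6+\frac{1+\gamma}6=2-\gamma_0$ at $t=0$. The rescaled $H_{\mathbf g}$ then has norm at most $k$ at $t$. If all columns agree, then $H_{\mathbf g}$ is unitarily equivalent to $H_{n,k}(\widehat M)$, which is block diagonal according to which systems $A_l$ lie in $\mathcal H_{A_0}$. After rescaling, the block in which all of them do is $H_{n,k}(M(t))$, and every other block has norm at most $\frac56k+\gamma_0\le k$. This proves~\eqref{eq:frames}.

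Put $\lambda_*\coloneqq1/(|A|^nh)$. Since $(3/4)^n\le h\le k$ and $|A|\ge6$, we have $|A|^{-n}/k\le\lambda_*\le1/4$. It therefore suffices to find $\lambda_*$ to within $2\eta$, where $\eta=2^{-O(n+k+b)}$ is a sufficiently small power of two.

\subsubsection{The channel}
For small $\tau>0$, the operator $F_\tau\coloneqq F+\tau I$ has inverse $\tau^{-1}I-\tau^{-2}F$. Define
\begin{equation}
\Xi\coloneqq\Tr_A[F_\tau J_0F_\tau^\dagger]=I_C+O(\tau),\qquad\Lambda\coloneqq F_\tau\otimes\Xi^{-1/2},\qquad J\coloneqq\Lambda J_0\Lambda^\dagger.
\end{equation}
Then $J$ is PPT, $\Tr_A[J]=I_C$, and both $J$ and $T_C(J)$ are within $O(\tau)$ of $\widehat M$. Choose $\tau$ to be a power of two of order $\eta(3/4)^n/(nk)$, with a sufficiently small constant. This ensures that
\begin{equation}\label{eq:close}
\text{replacing each factor $\widehat M$ in $H_{\mathbf g}$ by $J$ or by $T_C(J)$ changes $H_{\mathbf g}$ by at most $\eta h/2$ in norm.}
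\end{equation}

With $\Pi$ and $\Pi'$ as in Proposition~\ref{prop:extreme}, define the penalty $Z\coloneqq(\Lambda^{-1})^\dagger(\Pi+T_C(\Pi'))\Lambda^{-1}$, whose norm is $O(\tau^{-4})$. For an operator $P$ on $AC$ and $\widetilde P\coloneqq\Lambda^{-1}P(\Lambda^{-1})^\dagger$,
\begin{equation}\label{eq:penalty}
\Tr[PZ]=\Tr[\widetilde P\,\Pi]+\Tr[T_C(\widetilde P)\,\Pi'].
\end{equation}
Both terms are nonnegative if $P$ is PPT, and both vanish if $P=J$.

The output system is $B\coloneqq CG$, where $G$ has a basis indexed by $\mathcal G$. For an operator $O$ on $AC$, put $O^G\coloneqq\sum_gU_gOU_g^\dagger\otimes\kb gg_G$. Then $\Tr_B[Z^G]=|B|zI_A$, where $z\coloneqq\Tr[Z]/(|A||C|)\in[0,\|Z\|]$. For $0<\theta\le1/(4n(\|Z\|+1))$, the operator
\begin{equation}
\frac{I_{AB}-\theta Z^G}{|B|(1-\theta z)}
\end{equation}
is a Choi operator with eigenvalues at least $3/(4|B|)$. Let $\mathcal N$ have a rational Choi operator within $\theta^2/|B|$ of it. One is obtained by rounding to a Hermitian operator $\Gamma'$ and adding $(I_A-\Tr_B[\Gamma'])\otimes I_B/|B|$. We fix $\theta$ at the end of the proof.

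Choose an integer $K=O(n^2\tau^{-8})$ with $K\ge2n^2(\|Z\|+1)^2$. Expanding the tensor power gives
\begin{equation}
\Big\|\big(|B|(1-\theta z)\Gamma^{\mathcal N}\big)^{\otimes n}-I+\theta\sum_{l=1}^nZ^G_l\Big\|\le K\theta^2.
\end{equation}
Write $\tr\coloneqq|B|^{-nk}\Tr$, and let the subscript $l,i$ refer to use $l$ and extension $i$. Consider operators $Q^S\ge0$ that satisfy~\eqref{eq:sum} for $\mathcal N^{\otimes n}$, and let $p_{\mathrm s}$ be the left-hand side of~\eqref{eq:success}. Since $\tr[\bar Q^1]\le1$,
\begin{equation}\label{eq:linear}
\Big|(1-\theta z)^np_{\mathrm s}-\tr[\bar Q^1]+\theta\sum_l\tr[\bar Q^1Z^G_{l,1}]\Big|\le K\theta^2.
\end{equation}

Assume that $2K\theta^2<\eta$. Given a trial value $\lambda\in[\eta,\frac12]$, choose a rational $\varepsilon$ such that
\begin{equation}\label{eq:eps}
\lambda-2K\theta^2\le(1-\theta z)^n(1-\varepsilon)\le\lambda-K\theta^2.
\end{equation}
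Then $\varepsilon\in(0,1)$, because $(1-\theta z)^n\ge3/4$. Writing $\beta\coloneqq\beta_k^\varepsilon(\mathcal N^{\otimes n})$, we show that for a suitable $\theta$,
\begin{equation}\label{eq:dichotomy}
\lambda\le\lambda_*-\eta\ \Longrightarrow\ \beta\le\lambda,\qquad\qquad\beta<\lambda+K\theta^2\ \Longrightarrow\ \lambda\le\lambda_*+\eta.
\end{equation}

\subsubsection{A feasible point}
Suppose that $\lambda\le\lambda_*-\eta$. Take $\rho=I/|A|^n$ and
\begin{equation}
Q^{\{i\}}\coloneqq\lambda\bigotimes_{l=1}^nJ^G_{l,i},\qquad Q^\emptyset\coloneqq\frac{I}{|A|^n}-\sum_{i=1}^kQ^{\{i\}},\qquad Q^S\coloneqq0\quad\text{for }|S|\ge2.
\end{equation}
Transpose any subset of the extensions, possibly the empty one. Each $Q^{\{i\}}$ remains positive semidefinite. Their sum is block diagonal in the registers $G$, and by~\eqref{eq:frames} and~\eqref{eq:close} its norm is at most $\lambda(h+\eta h/2)\le\lambda_*h=|A|^{-n}$. Thus $Q^\emptyset\ge0$ and~\eqref{eq:ppt} holds.

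Constraints~\eqref{eq:sum} and~\eqref{eq:perm} hold by construction, and~\eqref{eq:lambda} holds with equality. Each operator $Q^{S\setminus\{k\}}+Q^{S\cup\{k\}}$ acts as the identity on extension $k$. So~\eqref{eq:ns} holds even without the trace over $A$, as claimed in Remark~\ref{rem:variants}. Finally, $\tr[\bar Q^1]=\lambda$ and all penalties vanish, so~\eqref{eq:linear} and~\eqref{eq:eps} give~\eqref{eq:success}. Hence $\beta\le\lambda$.

\subsubsection{The form of a nearly optimal point}
Suppose that $\beta<\lambda'\coloneqq\lambda+K\theta^2$, and take a feasible point with objective value $\lambda'$. By~\eqref{eq:linear}, \eqref{eq:eps}, and~\eqref{eq:perm}, for every $i\in[k]$,
\begin{equation}\label{eq:slack}
\big(\lambda'-\tr[\bar Q^i]\big)+\theta\sum_l\sum_{S\ni i}\tr[Q^SZ^G_{l,i}]\le4K\theta^2.
\end{equation}
The first term is the normalized trace of $\lambda'I-\Tr_{A_1^n}[\bar Q^i]$, which is positive semidefinite by~\eqref{eq:lambda} and~\eqref{eq:perm}. Let $T_i$ be the transpose on all of extension $i$. By~\eqref{eq:perm} and~\eqref{eq:ppt}, each diagonal block $Q^S_{\mathbf g}\coloneqq\langle\mathbf g|Q^S|\mathbf g\rangle$ satisfies $Q^S_{\mathbf g}\ge0$ and $T_i(Q^S_{\mathbf g})\ge0$. Its marginal on $A_lC_{l,i}$ is therefore PPT, and its contribution to~\eqref{eq:slack} is nonnegative by~\eqref{eq:penalty}. Thus each contribution is separately at most $4K\theta^2$.

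Below, $K'$ denotes a quantity of size $2^{O(nk+n\log(1/\tau))}$ that does not depend on $\theta$ and may grow from one line to the next. We write $O\approx O'$ for $\|O-O'\|_2\le K'\sqrt\theta$.

Fix $g\in\mathcal G^n$, let $U_g\coloneqq\bigotimes_lU_{g_l}$, and let $\mathbf g$ be the array with all columns equal to $g$. Put $P^S\coloneqq U_g^\dagger Q^S_{\mathbf g}U_g$. Then
\begin{equation}\label{eq:facts}
\sum_SP^S=U_g^\dagger\rho U_g\otimes I,\qquad\sum_{S\ni i}\Tr_{A_1^n}[P^S]\approx\lambda I,\qquad\Tr[P^SZ_{l,i}]\le K'\theta\quad\text{for }i\in S.
\end{equation}
Let $\widetilde P^S$ be obtained from $P^S$ by the map $O\mapsto WOW^\dagger$, where $W$ acts as $F_\tau^{-1}$ on every $A_l$ and as $\Xi^{1/2}$ on every $C_{l,i}$. Both $\widetilde P^S$ and $T_i(\widetilde P^S)$ are positive semidefinite, with norms at most $K'$. The factors of $W$ outside $A_lC_{l,i}$ increase each term of~\eqref{eq:penalty} by at most the product of their squared norms. Hence, for $i\in S$,
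\begin{equation}\label{eq:small}
\Tr[\widetilde P^S\,\Pi_{l,i}]+\Tr[T_i(\widetilde P^S)\,\Pi'_{l,i}]\le K'\theta.
\end{equation}

Consider the fixed linear map
\begin{equation}
\mathcal D(O)\coloneqq\big(\Pi O,\ O\Pi,\ \Pi'T_C(O),\ T_C(O)\Pi'\big).
\end{equation}
For $O\ge0$ and a projector $\Pi$, we have $\|\Pi O\|_2^2=\|O\Pi\|_2^2\le\|O\|\Tr[O\Pi]$. Transposing the other systems of extension $i$ commutes with $\mathcal D_{l,i}$ and preserves $\|\cdot\|_2$. So~\eqref{eq:small} implies $\mathcal D_{l,i}(\widetilde P^S)\approx0$. By Proposition~\ref{prop:extreme}(ii), the kernel of $\mathcal D$ is $\mathbb CJ_0$. Its least nonzero singular value is a constant, and tensoring with an identity map does not change it. If $\mathcal P$ is the Hilbert--Schmidt orthogonal projection onto $\mathbb CJ_0$, we conclude that
\begin{equation}\label{eq:project}
\widetilde P^S\approx\mathcal P_{l,i}(\widetilde P^S)\qquad\forall l\in[n],\ i\in S.
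\end{equation}

Suppose that $S$ contains distinct elements $i$ and $i'$. On $A_1C_{1,i}C_{1,i'}$, the ranges of $\mathcal P_{1,i}$ and $\mathcal P_{1,i'}$ intersect trivially. Indeed, if $(J_0)_{A_1C_{1,i}}\otimes O=(J_0)_{A_1C_{1,i'}}\otimes O'$ with $O\ne0$, then applying a linear functional on $C_{1,i'}$ that does not vanish on $O$ would show that $J_0$ is a product. So $\mathcal P_{1,i}\mathcal P_{1,i'}$ has norm equal to a constant smaller than one. Since~\eqref{eq:project} gives $\widetilde P^S\approx\mathcal P_{1,i}\mathcal P_{1,i'}(\widetilde P^S)$, it follows that $\widetilde P^S\approx0$, and hence $P^S\approx0$.

Now let $S=\{i\}$. The projections $\mathcal P_{l,i}$ for different $l$ act on different systems. Applying all of them and undoing $W$ gives $P^{\{i\}}\approx J^{\otimes n}\otimes O$, where $O$ acts on the other extensions. Trace out $A_1^n$, and use $\Tr_A[J]=I_C$, \eqref{eq:facts}, and the previous paragraph. This yields $I\otimes O\approx\lambda I$, and therefore
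\begin{equation}
P^{\{i\}}\approx\lambda\bigotimes_{l=1}^nJ_{l,i}.
\end{equation}
Summing over $i$ and using the first relation in~\eqref{eq:facts}, we find
\begin{equation}
\lambda H_{n,k}(J)\le U_g^\dagger\rho U_g\otimes I+K'\sqrt\theta\,I.
\end{equation}
The left-hand side does not depend on $g$. Averaging over $g\in\mathcal G^n$ and using~\eqref{eq:frames} and~\eqref{eq:close} gives
\begin{equation}
\lambda(h-\eta h/2)\le|A|^{-n}+K'\sqrt\theta=\lambda_*h+K'\sqrt\theta.
\end{equation}
We now fix $\theta=2^{-\poly(n,k,b)}$ so that the earlier restrictions hold and $K'\sqrt\theta\le\eta(3/4)^n/2\le\eta h/2$. Then $\lambda\le\lambda_*+\eta$, which completes the proof of~\eqref{eq:dichotomy}.

\subsubsection{Bisection}
For a trial value $\lambda$, query $\beta$ to within $K\theta^2/4$ and compare the answer with $\lambda+K\theta^2/2$. By~\eqref{eq:dichotomy}, an answer below this threshold certifies $\lambda_*\ge\lambda-\eta$, and any other answer certifies $\lambda_*<\lambda+\eta$. Bisecting $[0,\frac12]$ until the interval has length $\eta$ uses only trial values in $[\eta,\frac12]$ and locates $\lambda_*$ to within $2\eta$. There are $O(\log(1/\eta))$ queries. In each one, the channel, the error $\varepsilon$, and the precision require $\poly(n,k,b)$ bits, and the dimensions $|A|$ and $|B|=|C||A|^2$ are fixed. \qed

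\end{document}
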